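\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_F}
\DeclareMathOperator{\sign}{sign}
\newcommand{\lead}[1]{\medskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem*{restateone}{Theorem~\ref{thm:conv}}
\newtheorem*{restatetwo}{Theorem~\ref{thm:adam}}

\title{TACO Revisited: A Short Convergence Proof for\\
Column-wise One-sparse Steepest Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The TACO optimizer of \citet{jiang2026} changes at most one entry in each
column of a weight matrix per step. Its nonconvex convergence guarantee was
proved separately for exact and for minibatch gradients, and the second proof
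uses two auxiliary lemmas that measure the noise in a non-Euclidean dual norm.
We derive both statements by integrating one chain of three inequalities, in
which the dual norm of the noise never appears. The chain also allows varying
step sizes in the stochastic case and halves the noise term, which divides the
sufficient batch size by four. With exact gradients it reduces to the classical
descent argument, so the saving lies in the stochastic part. We also deduce the
equivalence between TACO and an Adam proxy from a single homogeneity property.
\end{abstract}

\section{Introduction}

Optimizer state takes up much of the memory needed to fine-tune a large
language model. For an $m\times n$ weight matrix, Adam \citep{kingma2015} stores
$2mn$ numbers. TACO \citep{jiang2026} stores $\mathcal{O}(n)$, because its step
depends only on the position and sign of the largest entry in each column. The
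main guarantee for this step is a nonconvex convergence theorem, stated for
exact gradients as Theorem~1 of that paper and for minibatch gradients as
Theorem~2.

The difficulty in the minibatch case is that selecting the largest entry is
nonlinear, so an unbiased gradient yields a biased direction. The original
proof treats the sampling error as an arbitrary perturbation. One lemma shows
that the perturbation costs at most twice its dual norm. Another converts this
norm, column by column, into the Frobenius norm in which the variance is
bounded. This suggests the following question.

\begin{center}
\fbox{\parbox{0.9\linewidth}{\emph{Is there one argument for exact and
minibatch gradients that needs neither a perturbation lemma nor an estimate of
the noise in the dual norm?}}}
\end{center}

There is, and it rests on two observations. First, the TACO direction is
exactly the steepest one for the sampled gradient, and by convexity that
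gradient is on average at least as large as the true one. Second, the direction
has at most $n$ nonzero entries, all of the same size, so its Frobenius norm can
be read off and paired directly with the variance bound.

This note makes two contributions.

\lead{(\emph{i}) One proof of convergence.} We prove a bound that contains
Theorems~1 and~2 of \citet{jiang2026}, under their hypotheses. The only tools
are Jensen's inequality, the Cauchy--Schwarz inequality and integration along a
segment; see Section~\ref{sec:conv} and Appendix~\ref{app:conv}.

\lead{(\emph{ii}) Continuation equivalence from homogeneity.} Their Theorem~3
says that TACO and an Adam proxy reach the same weights on a fixed-input
objective. We replace the two separate computations of the optimizer states by
a property that both methods share; see Section~\ref{sec:geom} and
Appendix~\ref{app:geom}.

\section{Related Work}

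\lead{Normalized and operator-norm steepest descent.}
\citet{bernstein2024} describe matrix optimizers as steepest descent in
operator norms. Convergence proofs for normalized steps usually combine the
descent lemma with a bound on the loss caused by gradient error. See
\citet{cutkosky2020} and \citet{hubler2024} for the Euclidean norm, and
\citet{pethick2025} and \citet{kovalev2025} for general norms. Our integration
step is the textbook proof of the descent lemma
\citep[Lemma~1.2.3]{nesterov2004}.

\lead{Noise in linear minimization oracles.}
Two earlier arguments are closest to ours. For stochastic Frank--Wolfe,
\citet[Theorem~2]{reddi2016} already handle the noise by the Euclidean
Cauchy--Schwarz inequality. They introduce the direction that the exact gradient
would have selected, compare the two directions, and pay the diameter of the
feasible set. \citet[Lemma~3.1]{naganuma2026} control the stochastic
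steepest-descent direction in expectation, for a general norm, through the
expected dual norm of the gradient error. That quantity must then be estimated
for each geometry. We work in expectation as in the second paper and use
Cauchy--Schwarz as in the first. The combination needs neither the comparison
direction nor the dual-norm estimate. We claim no priority for either
ingredient, or for the constant gained by working in expectation.

\lead{Implicit bias and scale invariance.}
\citet{qu2026} compute the limits of sign descent and Muon for least squares
with one input. \citet{jiang2026} extend the comparison to TACO, an Adam proxy
and general losses. The invariance of Adam under rescaling of the gradients,
which drives our second proof, was noted by \citet{kingma2015}.

\section{Convergence of Vanilla TACO}\label{sec:conv}

\lead{Setup and notation.} The objective is a differentiable function
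$F:\R^{m\times n}\to\R$, and $\ip{X}{Y}=\operatorname{tr}(X^\top Y)$. For a
matrix $X$ with columns $x_1,\dots,x_n$, put
\[
\|X\|=\frac nm\max_j\|x_j\|_1,
\qquad
\|X\|_*=\frac mn\sum_j\|x_j\|_\infty .
\]
These are the normalized $1\to1$ operator norm of \citet{jiang2026} and its
dual. In each column, the map $\mathcal S$ replaces one entry of largest
absolute value by its sign and all other entries by zero. Any fixed rule may
settle ties.

Fix $W_0$ and step sizes $\eta_t>0$. Given an estimate $\tilde G_t$ of
$G_t=\nabla F(W_t)$, vanilla TACO takes the step
\begin{equation}\label{eq:taco}
W_{t+1}=W_t-\eta_tD_t,\qquad D_t=\frac mn\,\mathcal S(\tilde G_t).
\end{equation}
Each column of $D_t$ is zero or $\pm m/n$ times a coordinate vector. Pairing a
matrix $X$ with $D_t$ therefore picks out at most one signed entry per column,
and the definitions give
\begin{equation}\label{eq:facts}
\ip{\tilde G_t}{D_t}=\|\tilde G_t\|_*,\qquad
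\ip{X}{D_t}\le\|X\|_*,\qquad
\|D_t\|\le1,\qquad
\|D_t\|_F\le\frac m{\sqrt n}.
\end{equation}

\lead{The guarantee.} The hypotheses are Assumptions~1--3 of
\citet{jiang2026}. We spell out their unbiased sampling condition, and we allow
$\nu=0$, which is the case of exact gradients.

\begin{assumption}[Lower bound and smoothness]\label{ass:smooth}
The infimum $F_\star$ of $F$ is finite, and
$\|\nabla F(W)-\nabla F(W')\|_*\le L\|W-W'\|$ for all $W,W'$.
\end{assumption}

\begin{assumption}[Unbiased minibatches of bounded variance]\label{ass:noise}
The estimate is $\tilde G_t=\frac1B\sum_{b=1}^B\nabla f(W_t;\xi_{t,b})$, where
the $\xi_{t,b}$ are independent copies of a random variable $\xi$. For some
$\nu\ge0$ and all $W$,
\[
\E_\xi\nabla f(W;\xi)=\nabla F(W),\qquad
\E_\xi\|\nabla f(W;\xi)-\nabla F(W)\|_F^2\le\nu^2 .
\]
\end{assumption}

Write $\Delta_F=F(W_0)-F_\star$ and $\sigma=m\nu/\sqrt{nB}$.

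\begin{theorem}[Convergence with exact or minibatch gradients]\label{thm:conv}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:noise}, for every $T\ge1$ the
iterates \eqref{eq:taco} satisfy
\[
\min_{0\le t<T}\E\|\nabla F(W_t)\|_*
\le\frac{\Delta_F+\frac L2\sum_{t<T}\eta_t^2}{\sum_{t<T}\eta_t}+\sigma .
\]
\end{theorem}

For a constant step $\eta$ the bound is $\Delta_F/(\eta T)+L\eta/2+\sigma$, and
for $\eta=\sqrt{2\Delta_F/(LT)}$ it is $\sqrt{2L\Delta_F/T}+\sigma$. (This choice
presumes $L\Delta_F>0$. Otherwise $W_0$ is already stationary.) The last
expression is at most $\varepsilon$ once
\[
T\ge\frac{8L\Delta_F}{\varepsilon^2}
\qquad\text{and}\qquad
B\ge\frac{4m^2\nu^2}{n\varepsilon^2}.
\]
Taking $\nu=0$ gives Theorem~1 of \citet{jiang2026}. Taking a constant step
gives their Theorem~2, where the noise term is $2\sigma$ and the batch size
condition has $16$ in place of $4$.

\lead{What is simpler.} The heart of the stochastic proof is a lower bound on
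$\E\ip{G_t}{D_t}$. The original reaches it in two lemmas, using H\"older's
inequality, the triangle inequality, the comparison of $\ell_\infty$ with
$\ell_2$ in each column, Cauchy--Schwarz across columns, and a comparison of
moments. Here it follows from \eqref{eq:facts} by one use of Jensen's inequality
and one of Cauchy--Schwarz, and exact gradients need no separate proof. The
original argument was already short, so the saving is modest. For $\nu=0$ alone,
our proof is the classical one with the descent lemma written out, and we do not
claim to improve on it.

\section{Continuation Geometry and Implicit Bias}\label{sec:geom}

We now take exact gradients and let the optimizers keep a history, initialized
at zero. Both methods step by $W_{t+1}=W_t-\eta_tD_t$. For $0\le\mu<1$ and
$1\le k\le m$, TACO uses
\[
M_t=\mathcal H_k\big(\mu M_{t-1}+(1-\mu)G_t\big),\qquad
D_t=\frac mn\,\mathcal S(M_t),
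\]
where $\mathcal H_k$ zeroes all but the $k$ entries of largest absolute value in
each column. As in the proof of \citet{jiang2026}, ties in $\mathcal H_k$ and
$\mathcal S$ are settled by row index. The choice $\mu=0$ is vanilla TACO.

For $0\le\beta_1,\beta_2<1$, the Adam proxy uses the entrywise formulas
\begin{gather*}
M_t=\beta_1M_{t-1}+(1-\beta_1)G_t,\qquad
V_t=\beta_2V_{t-1}+(1-\beta_2)\,G_t\odot G_t,\\
D_t=\frac{M_t/(1-\beta_1^{t+1})}{\sqrt{V_t/(1-\beta_2^{t+1})}},
\end{gather*}
where an entry with zero denominator is read as zero.

\begin{assumption}[Fixed input and common output]\label{ass:input}
There are a nonzero $z\in\R^n$ and a differentiable $\phi:\R^m\to\R$ with
$F(W)=\phi(Wz)$. Both methods start at $W_0$ and converge, and both limits map
$z$ to the same vector $u^\star$.
\end{assumption}

\begin{theorem}[TACO and the Adam proxy share their limit]\label{thm:adam}
Under Assumption~\ref{ass:input}, all iterates of both methods lie in
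$\mathcal C=\{W_0+a\sign(z)^\top:a\in\R^m\}$, and both limits equal
$W_0+(u^\star-W_0z)\sign(z)^\top/\|z\|_1$.
\end{theorem}

This is Theorem~3 of \citet{jiang2026}. Our proof uses only that each method
applies the same odd, scale-invariant rule to every column. It therefore applies
equally to sign descent, with or without momentum.

\section{Conclusion}

The convergence theorems for vanilla TACO follow from one chain of
inequalities, with one link each for unbiasedness, bounded variance and
smoothness. The agreement with the Adam proxy follows from column-wise
homogeneity. Like the original convergence results, Theorem~\ref{thm:conv}
concerns the method without gradient history and does not cover the truncated
history used in practice.

\appendix

\section{Theoretical Analysis and Proofs}

Appendix~\ref{app:conv} proves Theorem~\ref{thm:conv} and
Appendix~\ref{app:geom} proves Theorem~\ref{thm:adam}. The two proofs are
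independent.

\subsection{Convergence with Exact or Minibatch Gradients}\label{app:conv}

We bound the gradient norm by the rate at which $F$ decreases along the step,
and then integrate.

\begin{restateone}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:noise}, for every $T\ge1$ the
iterates \eqref{eq:taco} satisfy
\[
\min_{0\le t<T}\E\|\nabla F(W_t)\|_*
\le\frac{\Delta_F+\frac L2\sum_{t<T}\eta_t^2}{\sum_{t<T}\eta_t}+\sigma,
\qquad \sigma=\frac{\nu}{\sqrt B}\cdot\frac m{\sqrt n}.
\]
\end{restateone}

\begin{proof}
Given $W_t$, the error $\tilde G_t-G_t$ is an average of $B$ independent
centered matrices. Their variances add, so $\E[\tilde G_t\mid W_t]=G_t$ and
$\E\|\tilde G_t-G_t\|_F^2\le\nu^2/B$. Together with \eqref{eq:facts}, this gives
for every $s\ge0$
\begin{align*}
\E\|G_t\|_*
&\le\E\|\tilde G_t\|_*=\E\ip{\tilde G_t}{D_t}
&&\text{(Jensen)}\\
&\le\sigma+\E\ip{G_t}{D_t}
&&\text{(Cauchy--Schwarz for $\E\ip{\tilde G_t-G_t}{D_t}$)}\\
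&\le\sigma+Ls+\E\ip{\nabla F(W_t-sD_t)}{D_t}
&&\text{($\|G_t-\nabla F(W_t-sD_t)\|_*\le Ls$).}
\end{align*}
The last inner product equals $-\frac{d}{ds}F(W_t-sD_t)$. It is bounded for
$s\in[0,\eta_t]$, since all directions have norm at most $1$, so we may
integrate under the expectation. Integrating over this interval and summing
over $t<T$ yields
\[
\sum_{t<T}\eta_t\,\E\|G_t\|_*
\le\sigma\sum_{t<T}\eta_t+\frac L2\sum_{t<T}\eta_t^2+F(W_0)-\E F(W_T).
\]
Use $F(W_T)\ge F_\star$ and divide by $\sum_{t<T}\eta_t$. The left side becomes
a weighted average, which is at least the minimum.
\end{proof}

\subsection{Continuation Equivalence}\label{app:geom}

The factorization of the gradient and the final identification of the limit are
as in \citet{qu2026} and \citet{jiang2026}. Homogeneity replaces the work between
these two steps.

\begin{restatetwo}
Under Assumption~\ref{ass:input}, all iterates of both methods lie in
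$\mathcal C=\{W_0+a\sign(z)^\top:a\in\R^m\}$, and both limits equal
$W_0+(u^\star-W_0z)\sign(z)^\top/\|z\|_1$.
\end{restatetwo}

\begin{proof}
Fix either method. It computes column $j$ of $D_t$ from the $j$th columns of
$G_0,\dots,G_t$, by a map $\Phi_t$ that does not depend on $j$. For every
$c\in\R$,
\[
\Phi_t(cg_0,\dots,cg_t)=\sign(c)\,\Phi_t(g_0,\dots,g_t).
\]
For Adam, the numerator is multiplied by $c$ and the denominator by $|c|$. For
TACO, averaging and $\mathcal H_k$ commute with multiplication by $c$, while
$\mathcal S(cx)=\sign(c)\mathcal S(x)$.

By the chain rule, column $j$ of $G_s$ is $z_jg_s$ with $g_s=\nabla\phi(W_sz)$.
Hence $D_t=\Phi_t(g_0,\dots,g_t)\sign(z)^\top$. All iterates thus lie in the
closed affine space $\mathcal C$, and the limit has the form
$W_0+a\sign(z)^\top$. Applying this matrix to $z$ gives
$u^\star=W_0z+\|z\|_1a$, which determines $a$.
\end{proof}

\end{document}
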